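\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\X}{\mathscr X}
\newcommand{\M}{\mathscr M_0}
\newcommand{\Pm}{\mathscr P}
\newcommand{\AF}{\mathfrak A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}

\title{Approximate Nash Equilibria beyond the Order $1/N$ for Pure Jump
Markov Games of Mean-field-type with Conjugate Times}
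\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ players who control pure jump processes in $\R^d$, or in any
Polish space, and interact through their empirical measure. The jump kernel is
dominated by a fixed bounded kernel, the data are smooth in the measure and the
control, and the Hamiltonian is uniformly concave in the control. We fix a
mean-field equilibrium whose control stays away from the boundary. It may be
unstable: the linearized game may be ill posed from certain starting times,
called conjugate times. The initial states are either deterministic and accurate
to order $1/N$ in total variation, or i.i.d.\ with time zero not conjugate. We
construct strategies which follow the equilibrium and form an $\epsilon$-Nash
equilibrium with $\epsilon=o(1/N)$ if the conjugate times are a null set, and
with $\epsilon=O(N^{-4/3})$ if they are simple, in every dimension. Simplicity is
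automatic for a class of potential games, on every horizon. A four-state game
shows that no strategies which stay near the equilibrium can improve the exponent
$4/3$. Matching upper and lower bounds are also given for degenerate conjugate
times.
\end{abstract}

\noindent 60J76, 91A16.

\noindent\textbf{Keywords}: Mean-field games, pure jump Markov process, conjugate
times, linearized propagator, $\epsilon$-Nash equilibrium.

\section{Introduction}

Mean-field game theory replaces a game between many similar agents by a control
problem for one agent, coupled to a kinetic equation for the population. It
originates with Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines
\cite{HMC}. A solution of the limiting problem is justified by exhibiting
strategies for $N$ players with two properties: the population follows the
solution, and no player gains more than $\epsilon$ by deviating. We ask how small
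$\epsilon$ can be made.

For pure jump dynamics in $\R^d$, the main theorem of Basna, Hilbert and
Kolokoltsov \cite{BHK2} gives $\epsilon$ of order $N^{-1/(2+d)}+\epsilon(N)$,
where $\epsilon(N)$ is the error made by evaluating the feedback at the empirical
measure. The order $1/N$ was obtained by the same authors on finite state spaces
\cite{BHK1}, and by Kolokoltsov, Li and Yang \cite{KLY} for controlled drifts.
Cecchin and Fischer \cite{CF} have $N^{-1/2}$ for finite state games with
Lipschitz data. More recently, Liu \cite{Liu} obtained $1/N$ against fully
informed deviations in a linear-quadratic model, and Djete and Touzi \cite{DT}
made the approximation uniform in the initial state of the player.

Finer information on the $N$-player game is available when the master equation
has a smooth solution, as it does under monotonicity \cite{CDLL,BC,CP,DLR}.
Without monotonicity, the exact Nash equilibria may select one mean-field
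equilibrium and avoid the others \cite{CDFP}. We show that the order $1/N$ can be
passed even at equilibria along which the derivative of the master equation
blows up, and we determine by how much. We know of no earlier result of this
kind.

Our players jump according to the generator
\begin{equation}\label{gen}
 A[t,\mu,u]f(x)=\int\big(f(y)-f(x)\big)\,\nu(t,x,\mu,u,dy).
\end{equation}
Since it is bounded, the mean-field system linearized at an equilibrium can be
solved backwards in time. This gives an operator $\Phi_t$ which maps a
perturbation of the terminal distribution to the perturbation at time $t$ that
produces it. Put $K(t)=\|\Phi_t^{-1}\|$, and call $t$ conjugate if
$K(t)=\infty$. Each player observes her own state and the past of the empirical
measure. She uses $\Phi_t^{-1}$ to convert the noise of the population into a
forecast of the terminal distribution, but ignores the noise at times when $K(t)$
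exceeds a threshold $R$. Theorem \ref{main} gives
\[
 \epsilon\le \frac CN\,\big|\{K>R\}\big|
   +\frac C{N^2}\Big(1+\int_{\{K\le R\}}K(t)^2dt\Big)^2,
 \qquad 1\le R\le\sqrt N,
\]
and the same bound for the fourth moments of the fluctuations of the empirical
measure. Here $|\cdot|$ is Lebesgue measure. The first term is the price of the
ignored noise. The second is the price of the amplified noise.

If $|\{K>R\}|=O(R^{-\alpha})$ with $0\le\alpha\le1$, the result is
\[
 \epsilon=O\big(N^{-4/(4-\alpha)}\big).
\]
The value $\alpha=0$ is always admissible. Some $\alpha>0$ is admissible for
autonomous analytic games with interaction through finitely many moments. The
value $\alpha=1$, and hence the order $N^{-4/3}$, is admissible for the potential
games of Proposition \ref{conj}. For every $\alpha\in[0,1]$ we give a game with
deterministic initial states in which the exponent is optimal among \emph{all}
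profiles: $\epsilon$, plus the probability of ending outside a fixed neighbourhood
of the equilibrium, is at least $cN^{-4/(4-\alpha)}$.

Our hypotheses differ from those of \cite{BHK2}. We need no regularity in time or
space, and we allow deviations which depend on the whole history of the game. We
do need a dominating jump kernel, three derivatives instead of two, and uniform
concavity in the control. Under these conditions every equilibrium gives the
order $1/N$. To go beyond it, the equilibrium control must stay away from the
boundary of the control set. The initial states may be deterministic and accurate
to order $1/N$, as in \cite{BHK2}, or i.i.d. In the second case, going beyond
$1/N$ also requires that time zero is not conjugate. The equilibrium itself is
taken as given.

Several ingredients have precedents. The role of the fundamental matrix for
linear forward-backward equations, and the notion of approximate solvability, are
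found in Ma and Yong \cite{MY}. Stability of equilibria was studied through the
linearized system by Briani and Cardaliaguet \cite{BrC}. Proposition
\ref{conj}\,ii) is a crossing form argument in the sense of \cite{RS}. Expanding
smooth functionals of the empirical measure is the method of \cite{KLY,CST}, and
remainders vanishing to first order are exploited in \cite{AL}. The lower bound
uses the principle that the average influence of a player on a common outcome is
small \cite{FLP,La}.

The paper is arranged as follows. Section 2 defines the game. Section 3 treats
the linearized propagator and its conjugate times. Section 4 bounds the gain of a
deviating player by the squares of two residuals. Section 5 defines the
strategies, estimates the fluctuations and ends with the main theorem. The lower
bound is proved in the Appendix.

\section{Preliminary Results}

The state space $\X$ is Polish, for instance $\R^d$. Let $\Pm$ be the set of
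probability measures on $\X$ and $\M$ the space of finite signed measures of mass
zero, with the total variation norm. We write $(f,\mu)=\int f\,d\mu$ and
$\nabla f(x,y)=f(y)-f(x)$. The control set $U\subset\R^m$ is compact and convex
with non-empty interior, and $\Pi$ is the projection onto it. All functions and
kernels are jointly Borel. Differential equations in time are meant in integrated
form, pointwise for functions and setwise for measures.

An \emph{$n$-form} is a map
$k[\xi_1,\dots,\xi_n]=\int k\,d\xi_1\cdots d\xi_n$ on $\M^n$ with a bounded
integrand $k$. Bounds on a form refer to its integrand. A \emph{kernel operator}
is a map $\xi\mapsto\int\varphi(z)\,\xi(dz)$, where $\varphi(z)$ is a bounded
family of elements of $\M$ or of bounded functions.

\begin{definition}
A function $F(\mu,u)$ is of class $C^n$ if it is $C^n$ on the product of $U$ with
every finite-dimensional simplex in $\Pm$, and its derivatives are given by
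$i$-forms $D^i\partial_u^lF(\mu,u)$, $i+l\le n$, which do not depend on the
simplex.
\end{definition}

The data are the kernel $\nu$ in \eqref{gen}, a running payoff $J(t,x,\mu,u)$ and
a terminal payoff $V^T(x,\mu)$. For a bounded function $w$ on $\X$ put
\[
 \Theta(t,x,\mu,u,w)=J(t,x,\mu,u)+\int w(y)\,\nu(t,x,\mu,u,dy).
\]
We assume throughout that the following hypotheses hold for some $L\ge1$.

\medskip\noindent\textbf{Hypothesis A}
\begin{itemize}
\item (A1) $\nu(t,x,\mu,u,dy)=q(t,x,y,\mu,u)\,\pi(t,x,dy)$, where $0\le q\le1$,
 $\pi(t,x,\X)\le L$ and $\pi(t,x,\{x\})=0$.
\item (A2) The \emph{coefficients} $q,q_u,J,J_u,V^T$ are of class $C^3$ in
 $(\mu,u)$. They and their derivatives up to order three are bounded by $L$.
\end{itemize}

\noindent\textbf{Hypothesis B}
\begin{itemize}
\item $\Theta_{uu}\le-L^{-1}I$ whenever $\|w\|_\infty\le2B$, where
 $B=T\|J\|_\infty+\|V^T\|_\infty$.
\end{itemize}
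Hypothesis B holds, for example, if $q$ is affine and $J$ is uniformly concave
in $u$.

\begin{definition}
A \emph{mean-field equilibrium} consists of a flow $\bar\mu_t\in\Pm$, a bounded
function $\bar V$ and a feedback $\bar\gamma$ such that $\bar\gamma(t,x)$
maximizes $u\mapsto\Theta(t,x,\bar\mu_t,u,\nabla\bar V_t(x,\cdot))$ over $U$ and
\begin{equation}\label{mfg}
 \partial_t\bar V+\bar\Theta=0,\qquad \bar V_T=V^T(\cdot,\bar\mu_T),\qquad
 \partial_t\bar\mu_t=\bar A_t^*\bar\mu_t .
\end{equation}
A bar denotes evaluation at $\mu=\bar\mu_t$, $u=\bar\gamma(t,x)$ and
$w=\nabla\bar V_t(x,\cdot)$, after any differentiation. The equilibrium is
\emph{interior} if $U$ contains the ball of radius $1/L$ about $\bar\gamma(t,x)$
for all $(t,x)$.
\end{definition}

We fix an equilibrium. By Dynkin's formula, $|\bar V|\le B$.

In the game with $N$ players, $X^j_t$ is the state of player $j$ and
$\mu^N_t=\frac1N\sum_j\delta_{X^j_t}$. We assume one of the following initial
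conditions.
\begin{itemize}
\item (I1) The $X^j_0$ are deterministic and $\|\mu^N_0-\bar\mu_0\|\le L/N$.
\item (I2) The $X^j_0$ are independent with law $\bar\mu_0$.
\end{itemize}
A \emph{history} $h$ lists the initial states and the jumps made so far, with
their times. A \emph{strategy} is a function $\gamma^j(t,h)\in U$, applied to the
history before $t$. Given a profile $\gamma=(\gamma^1,\dots,\gamma^N)$, write
\[
 \pi^j(dy)=\pi(t,X^j_{t-},dy),\qquad
 q^j(y)=q(t,X^j_{t-},y,\mu^N_{t-},\gamma^j),\qquad
 \xi^j(y)=\delta_y-\delta_{X^j_{t-}} .
\]
Let $\Q_j$ be the law of the \emph{free} chain, which starts as $X^j_0$ does and
jumps with kernel $\pi$. By the likelihood formula for marked point processes
\cite{Ja}, the law under which each player $j$ jumps with kernel $q^j\pi^j$ is
\begin{equation}\label{lik}
 \PP^\gamma=\prod_j\ell_j\cdot\bigotimes_j\Q_j,\qquad
 \ell_j=\exp\Big(\int_0^T\!\!\int(1-q^j)\,d\pi^j\,dt\Big)
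 \prod_{\text{jumps of }j}q^j\ \le\ e^{LT}.
\end{equation}
Omitting the factor $\ell_j$ makes player $j$ free. The payoff of player $i$ is
\[
 V_i(\gamma)=\E^\gamma\Big[\int_0^TJ(t,X^i_t,\mu^N_t,\gamma^i)\,dt
   +V^T(X^i_T,\mu^N_T)\Big].
\]
The profile is an \emph{$\epsilon$-Nash equilibrium} if no player can increase
her payoff by more than $\epsilon$ by changing her strategy.

Unless stated otherwise, constants $C$ depend only on $T,L,U$, and on $K(0)$
where we assume it finite.

\section{Propagators of the Linearized Game}

In this section the equilibrium is interior, so that $\bar\Theta_u=0$. For
$\eta\in\M$ and bounded $a:\X\to\R^m$ define
\begin{align*}
 \cB_t\eta&=\bar A_t^*\eta+\iint(\delta_y-\delta_x)\,D\bar q[\eta]\,
    \pi(t,x,dy)\,\bar\mu_t(dx),\\
 \cC_ta&=\iint(\delta_y-\delta_x)\,\bar q_u\cdot a(x)\,\pi(t,x,dy)\,\bar\mu_t(dx).
\end{align*}
The linearization of \eqref{mfg} and of the first order condition is
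\begin{equation}\label{lin}
\begin{aligned}
 &\dot\eta_t=\cB_t\eta_t+\cC_ta_t, &&\eta_T=\zeta,\\
 &\dot v_t+\bar A_tv_t+D\bar\Theta[\eta_t]=0, &&v_T=DV^T(\cdot,\bar\mu_T)[\zeta],\\
 &\bar\Theta_{uu}a_t+D\bar\Theta_u[\eta_t]+\int\nabla v_t\,\bar q_u\,d\pi=0 .
\end{aligned}
\end{equation}
By Hypothesis B the last line determines $a_t$. What remains is a linear terminal
value problem with bounded coefficients. Its Picard series converges uniformly,
so for every $\zeta\in\M$ there is a unique bounded solution
\[
 \eta_t=\Phi_t\zeta,\qquad v_t=\Psi_t\zeta,\qquad a_t=\Gamma_t\zeta .
\]
Here $\Phi_t,\Psi_t,\Gamma_t$ are kernel operators bounded by $C$. The first two
are Lipschitz in $t$, and $\Phi_T=I$.

\begin{definition}
Put $K(t)=\|\Phi_t^{-1}\|$ if $\Phi_t$ is invertible on $\M$. Otherwise put
$K(t)=\infty$ and call $t$ a \emph{conjugate time}. The conjugate times are
\emph{simple} if they are finite in number and $K(t)=O(|t-s|^{-1})$ near each
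conjugate time $s$. The equilibrium has \emph{type} $\alpha\in[0,1]$ if
$|\{t\in[0,T]:K(t)>R\}|=O(R^{-\alpha})$ as $R\to\infty$.
\end{definition}

Every interior equilibrium has type $0$, and simple conjugate times give type
$1$.

When $\Phi_t^{-1}$ exists, it is a kernel operator. Indeed, it is Borel by the
Lusin--Souslin theorem, and for any fixed $o\in\X$ the identity
$\Phi_t^{-1}\xi=\int\Phi_t^{-1}(\delta_z-\delta_o)\,\xi(dz)$ follows by applying
$\Phi_t$. Moreover $\Phi_t^{-1}$ is norm continuous on the open set
$\{K<\infty\}$, so its kernel is jointly Borel.

\begin{remark}
The operator $\Psi_t\Phi_t^{-1}$ plays the role of the measure derivative of the
solution of the master equation. It is unbounded as $t$ decreases to the last
conjugate time. Otherwise $\Phi$ would solve a closed linear equation with
bounded coefficients, and would remain invertible.
\end{remark}

In two classes of games the type can be found without knowing the equilibrium.

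\begin{proposition}\label{conj}
Let $q$, $\pi$ and $J$ be independent of $t$, and let the equilibrium be
interior.

\noindent i) \emph{(Analytic games.)} Suppose that $q,J,V^T$ depend on $\mu$ only
through $z=(\phi,\mu)$, where $\phi:\X\to\R^n$ is bounded. Suppose that they
extend to uniformly bounded holomorphic functions of $(z,u)$ on a fixed complex
neighbourhood of $\overline{\operatorname{conv}}\,\phi(\X)\times U$. Then the
equilibrium has some type $\alpha>0$.

\noindent ii) \emph{(Potential games.)} Suppose that $U\subset[0,1]^m$ and
\[
 \nu=\sum_{l=1}^mu_l\,\pi_l(x,dy),\qquad \pi=\sum_{l=1}^m\pi_l,\qquad
 J=J_0(x,u)+J_1(x,\mu),
\]
with positive kernels $\pi_l$. For $F=J_1$ and $F=V^T$, suppose that each
$DF(\cdot,\mu)$ is a compact operator from $\M$ to the bounded functions, and
that $(DF[\eta],\eta')=(DF[\eta'],\eta)$. If $K(0)<\infty$ or
$\bar\mu_0\pi\ll\bar\mu_0$, then the conjugate times are simple.
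\end{proposition}

\begin{proof}
By Hypothesis B, $\bar\gamma(t,x)$ is Lipschitz in $t$, uniformly in $x$. Hence
the coefficients of \eqref{lin} are norm continuous and $\Phi$ is $C^1$. In both
cases the measure derivatives in \eqref{lin} are compact operators. Duhamel's
formula shows first that $\Psi_t$ and $\Gamma_t$ are compact, and then that
$\Phi_t$ is a compact perturbation of the invertible propagator generated by
$\bar A^*$. So $\Phi_t$ is Fredholm of index zero.

i) Apply the analytic implicit function theorem to $\Theta_u=0$ in the space of
bounded functions. Locally in time, it expresses $\bar\gamma_t$ as an analytic
function of $(\bar\mu_t,\bar V_t)$. Then \eqref{mfg} is an analytic differential
equation in a Banach space. Consequently the equilibrium, and with it $\Phi_t$,
extends holomorphically to a connected neighbourhood of $[0,T]$ on which $\Phi_t$
is Fredholm. A holomorphic family of Fredholm operators on a connected open set,
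invertible at one point, has a meromorphic inverse \cite[Theorem C.8]{DZ}. As
$\Phi_T=I$, the inverse has finitely many poles in $[0,T]$. If their orders are at
most $p\ge1$, we may take $\alpha=1/p$.

ii) Write $A_lv=\int\nabla v\,d\pi_l$. The last line of \eqref{lin} reads
$\bar\Theta_{uu}a_t=-(A_lv_t)_l$. For two solutions of \eqref{lin} this gives
\begin{equation}\label{cross}
 (v_t,\cC_ta_t')=-\int a_t'\cdot\bar\Theta_{uu}a_t\,d\bar\mu_t .
\end{equation}
By \eqref{cross} and the symmetry assumption, $(v_t,\eta_t')-(v_t',\eta_t)$ is
constant in time and vanishes at $T$. Therefore
\begin{equation}\label{sympl}
 (\Psi_t\zeta,\Phi_t\zeta')=(\Psi_t\zeta',\Phi_t\zeta).
\end{equation}

Let $s$ be conjugate. We check that $\bar\mu_s\pi\ll\bar\mu_s$. For $s=0$ this is
assumed. Let $s>0$ and $\bar\mu_s(Y)=0$. Since $\bar\mu_s\ge e^{-LT}\bar\mu_t$ for
$t\le s$, we have $\bar\mu_t(Y)=0$ for these $t$. The kinetic equation and the
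bound $\bar\gamma_l\ge1/L$ give $\bar\mu_t\pi(Y)=0$ for almost all $t<s$, and by
continuity for $t=s$. It follows that the $A_l$ are bounded on
$L^\infty(\bar\mu_s)$, and that $\bar\mu_t\ll\bar\mu_s$ for $t\ge s$.

Suppose that $K(t)=O(|t-s|^{-1})$ fails. As the index is zero, there are
$t_n\to s$, $t_n\ne s$, and unit vectors $\zeta_n$ with
$\|\Phi_{t_n}\zeta_n\|=o(|t_n-s|)$. Then $\Phi_s\zeta_n\to0$, so a subsequence
converges to a unit vector $\zeta\in\ker\Phi_s$, and
\[
 \dot\Phi_s\zeta=-\lim_n\frac{\Phi_s\zeta_n}{t_n-s}.
\]
By \eqref{sympl}, $(\Psi_s\zeta,\dot\Phi_s\zeta)=0$. Let $(\eta,v,a)$ be the
solution with terminal value $\zeta$. Since $\eta_s=0$, we have
$\dot\Phi_s\zeta=\cC_sa_s$. Now \eqref{cross} gives $a_s=0$, and hence $A_lv_s=0$
for all $l$, $\bar\mu_s$-almost everywhere. Because
$\bar A_t=\sum_l\bar\gamma_lA_l$, the quantity
$\rho(t)=\|\eta_t\|+\|v_t-v_s\|_{L^\infty(\bar\mu_s)}$ satisfies
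$\rho(t)\le C\int_s^t\rho$ for $t\ge s$. Thus $\zeta=\eta_T=0$, a contradiction.
In particular the conjugate times are isolated. Since they form a closed set,
they are finite in number.
\end{proof}

\begin{remark}
Part ii) covers couplings $\int k(x,z)\,\mu(dz)$ on $\R^d$ with $k$ symmetric,
continuous and vanishing at infinity, of any sign and size. Conjugate times do
occur in class ii). Let $\rho$ be a non-atomic law and $\phi$ a bounded function
with mean $0$ and variance $1$ under $\rho$. Take $U=[0,1]$, $\nu=u\rho(dy)$,
$J=-\frac12(u-\frac12)^2$ and $V^T=\lambda\phi(x)(\phi,\mu)$. Then
$(\bar\mu,\bar V,\bar\gamma)=(\rho,0,\frac12)$ is an equilibrium, and
\[
 (\phi,\Phi_t\zeta)=e^{(T-t)/2}\big(1-\lambda(1-e^{t-T})\big)(\phi,\zeta).
\]
So there is a conjugate time as soon as $\lambda(1-e^{-T})\ge1$.
\end{remark}

\section{Optimal Control for a Tagged Player}

Under any profile the history is a pure jump Markov process with bounded rates.
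For a function $f(t,h)$, let $\nabla_jf(y)$ be its increment when a jump of player
$j$ to $y$ at time $t$ is appended to $h$. The generator is
\[
 \AF^\gamma f=\sum_j\int\nabla_jf\,q^j\,d\pi^j ,
\]
and we write $|\nabla_jf|_\pi^2=\int|\nabla_jf|^2d\pi^j$. A \emph{test function}
is absolutely continuous in $t$, with $f$ and $\partial_tf$ bounded by a
polynomial in the number of jumps. Dynkin's formula applies to test functions.
When the player $i$ is understood, we omit the arguments $(t,X^i,\mu^N)$ of $J$
and $\Theta$.

The \emph{continuation payoff} $v(t,h)$ of player $i$ is her expected payoff on
$[t,T]$ when $\gamma$ is played from the history $h$ onwards. It satisfies
$|v|\le B$ and the backward equation
\begin{equation}\label{back}
 (\partial_t+\AF^\gamma)v+J(\gamma^i)=0,\qquad v(T)=V^T .
\end{equation}

\begin{lemma}\label{diff}
If $\tilde\gamma$ differs from $\gamma$ only for player $i$, then
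\[
 V_i(\tilde\gamma)-V_i(\gamma)=\E^{\tilde\gamma}\int_0^T
 \big[\Theta(\tilde\gamma^i,\nabla_iv)-\Theta(\gamma^i,\nabla_iv)\big]dt .
\]
\end{lemma}

\begin{proof}
By \eqref{back}, the integrand equals
$(\partial_t+\AF^{\tilde\gamma})v+J(\tilde\gamma^i)$. Apply Dynkin's formula.
\end{proof}

\begin{lemma}\label{energy}
Consider a law of the history, with generator $\AF$ and bounded rates, under which
the jump kernel of player $i$ is at least $\frac14\pi^i$. If a test function $e$
satisfies $|(\partial_t+\AF)e|\le C_1(\rho+|\nabla_ie|_\pi)$, then
\[
 \E\int_0^T|\nabla_ie|_\pi^2\,dt\le C_2\,\E\Big[e(T)^2+\int_0^T\rho^2dt\Big],
\]
where $C_2$ depends only on $C_1$ and $T$.
\end{lemma}

\begin{proof}
For a constant $c$ depending on $C_1$,
\[
 (\partial_t+\AF)e^2\ge2e\,(\partial_t+\AF)e+\tfrac14|\nabla_ie|_\pi^2
 \ge\tfrac18|\nabla_ie|_\pi^2-ce^2-\rho^2 .
\]
Apply Dynkin's formula to $\exp(ct)\,e^2$.
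\end{proof}

Let $\PP'$ be the law under which player $1$ is free and the others follow
$\gamma$. By \eqref{lik}, $\PP^{\tilde\gamma}\le e^{LT}\PP'$ for every deviation
of player $1$. Thus one law controls all deviations.

\begin{proposition}\label{regret}
Let $f$ be a test function, and let $\theta(t,h)\in\R^m$ satisfy
$\theta\cdot(u-\gamma^1)\le0$ for all $u\in U$. Put
\[
 \cR=(\partial_t+\AF^\gamma)f+J(\gamma^1),\qquad
 \cS=\Theta_u(\gamma^1,\nabla_1f)-\theta,\qquad \cR^T=f(T)-V^T .
\]
Then no deviation increases the payoff of player $1$ by more than
\[
 C\,\E'\Big[(\cR^T)^2+\int_0^T(\cR^2+|\cS|^2)\,dt\Big].
\]
\end{proposition}

\begin{proof}
Let $e=v-f$. Since $|\nabla_1v|\le2B$, Hypothesis B gives, for all $u\in U$,
\begin{align*}
 \Theta(u,\nabla_1v)-\Theta(\gamma^1,\nabla_1v)
 &\le\big(\Theta_u(\gamma^1,\nabla_1v)-\theta\big)\cdot(u-\gamma^1)
     -\tfrac1{2L}|u-\gamma^1|^2\\
 &\le C\big(|\cS|^2+|\nabla_1e|_\pi^2\big).
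\end{align*}
By Lemma \ref{diff}, the gain is at most
$C\,\E'\int_0^T(|\cS|^2+|\nabla_1e|_\pi^2)\,dt$. The generator $\AF'$ of $\PP'$
satisfies
\[
 (\partial_t+\AF')e=-\cR+\int\nabla_1e\,(1-q^1)\,d\pi^1,\qquad e(T)=-\cR^T .
\]
Lemma \ref{energy} completes the proof.
\end{proof}

\section{Fluctuations and the $\epsilon$-Nash Equilibrium}

Let the equilibrium be interior, and under (I2) let $K(0)<\infty$. Fix
$1\le R\le\sqrt N$. Put $G_t=\Phi_t^{-1}$ if $K(t)\le R$, and $G_t=0$ otherwise.
From now on $\eta_t=\mu^N_t-\bar\mu_t$. The \emph{forecast} $\zeta_t\in\M$ and the
profile $\gamma^{N,R}$ are defined together by
\begin{equation}\label{strat}
\begin{aligned}
 \gamma^j&=\gamma_t(X^j_{t-}),\qquad
 \gamma_t(x)=\Pi\big(\bar\gamma(t,x)+a_t(x)\big),\qquad a_t=\Gamma_t\zeta_{t-},\\
 d\zeta_t&=G_t\,dM_t,\qquad
 dM_t=d\mu^N_t-\frac1N\sum_j\int\xi^jq^j\,d\pi^j\,dt .
\end{aligned}
\end{equation}
We take $\zeta_0=0$ under (I1), and $\zeta_0=\Phi_0^{-1}\eta_0$ under (I2).

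The rates $q^j$ in \eqref{strat} are computed from the prescribed controls,
whether or not anybody deviates. Between jumps, \eqref{strat} is a differential
equation for $\zeta$ with bounded Lipschitz right hand side. So $\zeta$ is well
defined for every history, depends only on the past of $\mu^N$, and grows at most
linearly in the number of jumps. By construction,
$(\partial_t+\AF^\gamma)\zeta=0$. Set
\[
 \sigma^2=\frac1N\Big(1+\int_0^T\|G_t\|^2dt\Big),\qquad
 \tau^2=\frac1N\big|\{K>R\}\big| .
\]
We shall repeatedly use
\begin{equation}\label{scales}
 R/N\le N^{-1/2}\le\sigma,\qquad \frac1N\int_0^T\|G_t\|\,dt\le C\sigma^2 .
\end{equation}

Since nothing is regular in space, some care is needed to evaluate a random
function at the position of a player. A \emph{pinning} prescribes deterministic
paths, with finitely many distinct jump times, for the players in a set $S$. Its
\emph{size} $r$ is $1+|S|$ plus the number of prescribed jumps. The other players
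follow \eqref{strat}, so their law is
$\prod_{j\notin S}\ell_j\cdot\bigotimes_{j\notin S}\Q_j$. Below, $\|\cdot\|_p$ is
the $L^p$ norm under an arbitrary pinning, whose size is denoted by $r$.

\begin{lemma}\label{subst}
Let $p\in\{2,4\}$ and $n\in\{1,2\}$. Suppose that the functionals $Z(x,y)$ of the
paths satisfy $\|Z(x,y)\|_p\le cr^n$ for all $x,y$ and all pinnings. Then, for all
$j,t$ and all pinnings,
\[
 \Big(\E\int|Z(X^j_{t-},y)|^p\,\pi^j(dy)\Big)^{1/p}\le Ccr^n .
\]
Under $\PP'$ the same bound holds with $j=1$ and $r=1$. If $Z$ does not depend on
$y$, the integration in $y$ may be omitted.
\end{lemma}

\begin{proof}
If $j$ is pinned, $X^j_{t-}$ is deterministic. Otherwise bound $\ell_j$ by
$e^{LT}$ and apply Fubini's theorem to $\Q_j$. This pins player $j$ and increases
the size by one plus her number of jumps. That number is stochastically dominated
by a Poisson variable of mean $LT$. In the same way, $\PP'$ is the
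$\Q_1$-mixture of the pinnings of player $1$.
\end{proof}

\begin{proposition}\label{fluct}
Let $k$ denote forms bounded by $1$, and let $F$ be a function on $\Pm$ whose
first three derivatives are bounded by $1$. For all $t$ and all pinnings,
\begin{align}
 \|k[\zeta_t]\|_4&\le Cr\sigma,\label{f1}\\
 \|F(\mu^N_t)-F(\bar\mu_t)\|_4&\le Cr\sigma,\label{f2}\\
 \|F(\mu^N_t)-F(\bar\mu_t)-DF(\bar\mu_t)[\eta_t]\|_2&\le Cr^2\sigma^2,\label{f3}\\
 \|k[\eta_t,\zeta_t]\|_2&\le Cr^2\sigma^2.\label{f4}
\end{align}
Estimate \eqref{f2} needs only two derivatives. It also holds, with
$\sigma=N^{-1/2}$, when all players use the feedback $\bar\gamma$ of an arbitrary
equilibrium.
\end{proposition}

\begin{proof}
By Fatou's lemma, each bound passes to left limits in $t$.

\emph{Step 1: the time $t=0$.} Under (I1) we have $\|\eta_0\|\le Cr/N$ and
$\zeta_0=0$, and the claims are immediate. Under (I2), let $\mu^{(n)}$ be the
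conditional expectation of $\mu^N_0$ given the first $n$ initial states. Its
increments are independent, centred and of norm at most $2/N$, and
$\|\mu^{(0)}-\bar\mu_0\|\le2r/N$. Hence
\[
 F(\mu^{(n)})-F(\bar\mu_0)
 =\sum_{i\le n}DF(\mu^{(i-1)})[\mu^{(i)}-\mu^{(i-1)}]+O(r/N).
\]
The sum is a martingale, so the left side has $L^4$ norm at most $CrN^{-1/2}$. If
$DF(\bar\mu_0)=0$, apply this bound to $DF(\cdot)[\xi]$. By independence, each
summand then has $L^2$ norm at most $CrN^{-3/2}$, and the left side has $L^2$
norm at most $Cr/N$. This proves \eqref{f2} and \eqref{f3} at $t=0$. Linear and
quadratic $F$ give \eqref{f1} and \eqref{f4}.

\emph{Step 2: proof of \eqref{f1}.} Consider a compensated sum of jumps with total
rate at most $LN$, whose jumps at time $s$ are bounded by a deterministic $c_s$.
By the Burkholder--Davis--Gundy inequality, its fourth moment is at most
\begin{equation}\label{bdg}
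 C\Big(N\int_0^Tc_s^2\,ds\Big)^2+CN\int_0^Tc_s^4\,ds .
\end{equation}
The contribution of the unpinned players to $k[\zeta_t-\zeta_0]$ is of this form,
with $c_s=2\|G_s\|/N$. Then \eqref{bdg} is at most
$C\sigma^4+C(R/N)^2\sigma^2\le C\sigma^4$. The pinned players contribute at most
$CrR/N\le Cr\sigma$.

\emph{Step 3: proof of \eqref{f2}.} Fix $t$. Let $P_s$ be the transition operator
from $s$ to $t$ of the chain generated by $\bar A$, acting on measures. Put
$\lambda_s=P_s\mu^N_s\in\Pm$. Then $P_s\bar\mu_s=\bar\mu_t$ and
$\lambda_t=\mu^N_t$. Write $\bar q^j(y)=\bar q(s,X^j_{s-},y)$. Between jumps,
$\dot\lambda_s=-\frac1N\sum_j\int P_s\xi^j\,\bar q^j\,d\pi^j$, and a jump of player
$j$ adds $P_s\xi^j/N$. Compensating the jumps of the unpinned players, we obtain
\begin{equation}\label{ito}
\begin{split}
 F(\mu^N_t)={}&F(P_0\mu^N_0)+\mathsf M_t+O(r/N)\\
 &+\frac1N\sum_{j\notin S}\int_0^t\!\!\int
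   DF(\lambda_s)[P_s\xi^j]\,(q^j-\bar q^j)\,d\pi^j\,ds .
\end{split}
\end{equation}
Here $\mathsf M$ is a martingale with jumps
$N^{-1}DF(\lambda_{s-})[P_s\xi^j]+O(N^{-2})$.

Let $\beta(t)\le2$ be the supremum of $r^{-1}\|F(\mu^N_s)-F(\bar\mu_s)\|_4$ over
$s\le t$, all pinnings, and all $F$ with two derivatives bounded by $1$. We have
\[
 |q(s,x,y,\mu^N_s,\gamma_s(x))-\bar q|
 \le|q(s,x,y,\mu^N_s,\bar\gamma(s,x))-\bar q|+C|a_s(x)| .
\]
Therefore \eqref{f1} and Lemma \ref{subst} give
\begin{equation}\label{rates}
 \Big(\E\int|q^j-\bar q^j|^4d\pi^j\Big)^{1/4}\le Cr(\beta(s)+\sigma).
\end{equation}
Inserting Step 1, \eqref{bdg} and \eqref{rates} into \eqref{ito} yields
$\beta(t)\le C\sigma+C\int_0^t\beta(s)\,ds$. Hence $\beta\le C\sigma$. If all
players use $\bar\gamma$, the same argument applies with $a=0$ and
$\sigma=N^{-1/2}$. It then uses neither interiority nor $K(0)$.

\emph{Step 4: proof of \eqref{f3}.} Subtracting an affine function, assume
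$F(\bar\mu_t)=0$ and $DF(\bar\mu_t)=0$. The function
$\mu\mapsto DF(P_s\mu)[P_s(\delta_y-\delta_x)]$ has two bounded derivatives and
vanishes at $\bar\mu_s$. By \eqref{f2} and Lemma \ref{subst},
\[
 \Big(\E\int|DF(\lambda_s)[P_s\xi^j]|^4d\pi^j\Big)^{1/4}\le Cr\sigma .
\]
It follows that $\|\mathsf M_t\|_2\le CN^{-1/2}r\sigma\le Cr\sigma^2$. By
\eqref{rates} and H\"older's inequality, the last term of \eqref{ito} has $L^2$
norm at most $Cr^2\sigma^2$. Step 1 bounds the first term.

\emph{Step 5: proof of \eqref{f4}.} Put $k_s[\xi,\xi']=k[P_s\xi,\xi']$ and consider
the process $k_s[\eta_s,\zeta_s]$, $s\le t$. Between jumps its derivative is
\[
 -\frac1N\sum_j\int\big(k_s[\xi^j,\zeta_s]\,\bar q^j
   +k_s[\eta_s,G_s\xi^j]\,q^j\big)d\pi^j .
\]
A jump of player $j$ changes it by
\[
 N^{-1}k_s[\xi^j,\zeta_{s-}]+N^{-1}k_s[\eta_{s-},G_s\xi^j]
   +N^{-2}k_s[\xi^j,G_s\xi^j].
\]
By \eqref{f1} and \eqref{f2}, each of these three terms has $L^2$ norm at most
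$Cr\sigma(1+\|G_s\|)/N$ when $\xi^j$ is deterministic. By Lemma \ref{subst}, the
same bound holds for the $L^2$ norm with respect to the law and $\pi^j$.

The pinned players therefore contribute at most
$Cr^2\sigma R/N\le Cr^2\sigma^2$ in $L^2$. The compensated jumps of the others
contribute at most
\[
 Cr\sigma\Big(\frac1N\int_0^T(1+\|G_s\|)^2ds\Big)^{1/2}\le Cr\sigma^2 .
\]
In the remaining drift the terms $k_s[\eta_s,G_s\xi^j]$ cancel, leaving
\[
 \frac1N\sum_{j\notin S}\int k_s[\xi^j,\zeta_s]\,(q^j-\bar q^j)\,d\pi^j
 +O(\|G_s\|/N).
\]
By \eqref{f1}, Lemma \ref{subst}, \eqref{rates} and \eqref{scales}, its time
integral has $L^2$ norm at most $Cr^2\sigma^2$. Step 1 bounds the initial value.
\end{proof}

\begin{corollary}\label{taylor}
Let $F$ be one of the coefficients in (A2), with $t,x,y$ fixed. Then
\begin{align*}
 \|F(\mu^N_t,\gamma_t(x))-\bar F\|_4&\le Cr\sigma,\\
 \|F(\mu^N_t,\gamma_t(x))-\bar F-D\bar F[\eta_t]-\bar F_u\,a_t(x)\|_2
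   &\le Cr^2\sigma^2 .
\end{align*}
\end{corollary}

\begin{proof}
The first bound follows from \eqref{f1} and \eqref{f2}. By interiority,
$|\gamma_t-\bar\gamma-a_t|\le|a_t|\mathbf 1_{\{|a_t|\ge1/L\}}\le L|a_t|^2$. So the
second expression is bounded pointwise by
\[
 |F(\mu^N_t,\bar\gamma)-\bar F-D\bar F[\eta_t]|
 +|F_u(\mu^N_t,\bar\gamma)-\bar F_u|\,|a_t|+C|a_t|^2 .
\]
Apply \eqref{f1}--\eqref{f3}.
\end{proof}

Next we show that the forecast is consistent with the actual population. The
error obeys a \emph{forward} equation with bounded coefficients, so conjugate
times do not amplify it.

\begin{lemma}\label{track}
Let $\Delta_t=\eta_t-\Phi_t\zeta_t$. For all $t$, all pinnings and all $|k|\le1$,
\[
 \|(k,\Delta_t)\|_2\le Cr^2(\sigma^2+\tau).
\]
\end{lemma}

\begin{proof}
Write $q(t,x,y,\mu^N_t,\gamma_t(x))=\bar q+l_t+\rho_t$, where
$l_t(x,y)=D\bar q[\eta_t]+\bar q_u\cdot a_t(x)$. By \eqref{strat} and \eqref{mfg},
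\[
 d\eta_t=(\cB_t\eta_t+\cC_ta_t+\Xi_t)\,dt+dM_t,
\]
where
\[
 \Xi_t=\iint(\delta_y-\delta_x)\,\pi(t,x,dy)
 \big[l_t\,\eta_t(dx)+\rho_t\,\mu^N_t(dx)\big].
\]
We have $\|(k,\Xi_t)\|_2\le Cr^2\sigma^2$ for almost all $t$. Indeed, the part
containing $l_t$ is the sum of a $2$-form in $(\eta_t,\eta_t)$ and a $2$-form in
$(\eta_t,\zeta_t)$, to which \eqref{f3} and \eqref{f4} apply. The part containing
$\rho_t$ is bounded by Corollary \ref{taylor} and Lemma \ref{subst}.

By \eqref{lin},
\[
 d(\Phi_t\zeta_t)=(\cB_t\Phi_t\zeta_t+\cC_ta_t)\,dt
   +\mathbf 1_{\{K(t)\le R\}}\,dM_t .
\]
Subtracting, we find
$d\Delta_t=(\cB_t\Delta_t+\Xi_t)\,dt+\mathbf 1_{\{K(t)>R\}}\,dM_t$. The propagator
generated by $\cB$ is a bounded kernel operator. So there are deterministic
functions $|k_s|\le C$ with
\[
 (k,\Delta_t)=(k_0,\Delta_0)+\int_0^t(k_s,\Xi_s)\,ds
  +\int_0^t\mathbf 1_{\{K(s)>R\}}\,(k_s,dM_s).
\]
Under both initial conditions, $\|\Delta_0\|\le Cr/N$. In the last integral the
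unpinned players contribute a martingale of $L^2$ norm at most $C\tau$, and the
pinned players contribute at most $Cr/N$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume Hypotheses A and B. Let $(\bar\mu,\bar V,\bar\gamma)$ be a mean-field
equilibrium, and let the initial states satisfy (I1) or (I2).

\noindent i) The profile in which all players use $\bar\gamma$ is a $C/N$-Nash
equilibrium.

\noindent ii) Suppose that the equilibrium is interior and, under (I2), that
$K(0)<\infty$. Then for all $N$ and all $1\le R\le\sqrt N$, the profile
$\gamma^{N,R}$ is an $\epsilon$-Nash equilibrium with
\[
 \epsilon=\frac CN\,\big|\{K>R\}\big|
 +\frac C{N^2}\Big(1+\int_{\{K\le R\}}K(t)^2dt\Big)^2 .
\]
Under this profile, $\E\,|(\phi,\mu^N_t-\bar\mu_t)|^4\le\epsilon$ for all $t$ and
all $|\phi|\le1$.

The constants depend only on $T,L,U$ and, in part ii) under (I2), on $K(0)$.
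\end{theorem}

\begin{proof}
The numbering of the players is immaterial, so we consider player $1$.

i) Apply Proposition \ref{regret} with $f=\bar V(t,X^1)$ and
$\theta=\bar\Theta_u(t,X^1)$. This $\theta$ is admissible because $\bar\gamma$ is a
maximizer over the convex set $U$. By \eqref{mfg}, each residual has the form
$F(X^1_t,\mu^N_t)-F(X^1_t,\bar\mu_t)$, where $F$ has bounded derivatives. By the
last assertion of Proposition \ref{fluct} and by Lemma \ref{subst}, its
$L^2(\PP')$ norm is at most $CN^{-1/2}$.

ii) Take $\theta=0$ and $f=w_t(X^1_t)$, where $w_t=\bar V_t+\psi_t$ and
$\psi_t=\Psi_t\zeta_t$. A jump of player $1$ changes $\zeta$ by at most
$2\|G_t\|/N$, and $(\partial_t+\AF^\gamma)\zeta=0$. Hence, with all terms
evaluated at $x=X^1_t$,
\begin{align*}
 \cR&=\partial_t\bar V+\dot\Psi_t\zeta_t
   +\Theta(t,x,\mu^N_t,\gamma_t,\nabla w_t)+O(\|G_t\|/N),\\
 \cS&=\Theta_u(t,x,\mu^N_t,\gamma_t,\nabla w_t)+O(\|G_t\|/N).
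\end{align*}
Write $\simeq$ for equality up to a term of $L^2(\PP')$ norm at most $C\sigma^2$.
We use Corollary \ref{taylor}, estimate \eqref{f1} and Lemma \ref{subst}. They
show that $\int\nabla\psi_t\,(q-\bar q)\,d\pi\simeq0$, that the same holds with
$q_u$ in place of $q$, and then that
\begin{align*}
 \Theta(t,x,\mu^N_t,\gamma_t,\nabla w_t)
  &\simeq\bar\Theta+D\bar\Theta[\eta_t]+\bar\Theta_u\cdot a_t+\bar A_t\psi_t,\\
 \Theta_u(t,x,\mu^N_t,\gamma_t,\nabla w_t)
  &\simeq\bar\Theta_u+D\bar\Theta_u[\eta_t]+\bar\Theta_{uu}a_t
    +\int\nabla\psi_t\,\bar q_u\,d\pi .
\end{align*}
Now use $\bar\Theta_u=0$, the system \eqref{mfg}, and \eqref{lin} with
$\zeta=\zeta_t$. We obtain
\begin{gather*}
 \cR\simeq D\bar\Theta[\Delta_t]+O(\|G_t\|/N),\qquad
 \cS\simeq D\bar\Theta_u[\Delta_t]+O(\|G_t\|/N),\\
 \cR^T\simeq-DV^T(X^1_T,\bar\mu_T)[\Delta_T].
\end{gather*}
By Lemmas \ref{track} and \ref{subst}, the terms containing $\Delta$ have
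$L^2(\PP')$ norm at most $C(\sigma^2+\tau)$. Also
$N^{-2}\int_0^T\|G_t\|^2dt\le\sigma^4$. Proposition \ref{regret} therefore bounds
the gain by $C(\tau^2+\sigma^4)$, as claimed. The moment bound is \eqref{f2} for
the empty pinning.
\end{proof}

\begin{corollary}\label{orders}
Under the assumptions of Theorem \ref{main}\,ii), a suitable choice of $R$ gives
the following orders.
\begin{itemize}
\item[a)] If the conjugate times form a Lebesgue null set, then $\epsilon=o(1/N)$.
\item[b)] If the equilibrium has type $\alpha\in[0,1]$, then
 $\epsilon=O(N^{-4/(4-\alpha)})$.
\item[c)] For the analytic games of Proposition \ref{conj}\,i),
 $\epsilon=O(N^{-1-\delta})$ for some $\delta>0$.
\item[d)] If the conjugate times are simple, in particular for the potential games
 of Proposition \ref{conj}\,ii), then $\epsilon=O(N^{-4/3})$.
\end{itemize}
\end{corollary}

\begin{proof}
For a), take $R=N^{1/8}$. The first term is then $o(1/N)$ and the second is
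$O(N^{-3/2})$. For b), note that
\[
 \int_{\{K\le R\}}K^2dt\le T+\int_1^R2s\,|\{K>s\}|\,ds=O(R^{2-\alpha}),
\]
and take $R=N^{1/(4-\alpha)}$. Parts c) and d) are special cases of b).
\end{proof}

If there are no conjugate times at all, $K$ is bounded and the choice $R=\sqrt N$
gives $\epsilon=O(N^{-2})$.

\section{Appendix}

We show that the exponent in Corollary \ref{orders}\,b) cannot be improved. Fix
$\alpha\in[0,1]$. In this section constants depend only on $\alpha$.

Let $\X=\{-1,1\}^2$, $T=1$, $U=[-\frac12,\frac12]^2$ and $\omega(t)=e^{t-1}$. The
coordinate $x_l$ changes sign at rate
$q=\frac12(1-b_l(t)x_lu_l)\in[\frac14,\frac34]$, and $\pi$ gives unit mass to each
of the two sign changes. The payoffs are
\[
 J=-\tfrac12\omega^2|u|^2,\qquad
 V^T(x,\mu)=x\cdot g\Big(\int x'\,\mu(dx')\Big),\qquad
 g(z)=(\lambda z_1,\ z_2+|z|^2).
\]
We take $b_2=1$. For $\alpha>0$ we take $b_1(t)=|2t-1|^{(1/\alpha-1)/2}$ and
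$\lambda=2/\alpha$. For $\alpha=0$ we take $b_1=\mathbf 1_{[1/2,1]}$ and
$\lambda=2$. Then
\[
 \kappa(t):=1-\lambda\int_t^1b_1^2\,ds=
 \begin{cases}
  \operatorname{sgn}(2t-1)\,|2t-1|^{1/\alpha},&\alpha>0,\\
  (2t-1)^+,&\alpha=0 .
 \end{cases}
\]
Hypotheses A and B hold. The uniform law, with $\bar V=0$ and $\bar\gamma=0$, is an
interior equilibrium.

Use the moments of $x_1$, $x_2$ and $x_1x_2$ as coordinates on $\M$. If the first
two coordinates of $\zeta$ are $z_1$ and $z_2$, the solution of \eqref{lin} has
\[
 v_t=\omega(\lambda z_1x_1+z_2x_2),\qquad a_t=\omega^{-1}(b_1\lambda z_1,\ z_2).
\]
It follows that
$\Phi_t=\operatorname{diag}(\kappa/\omega,\ t/\omega,\ \omega^{-2})$. So the
equilibrium has type $\alpha$. For $\alpha=1$ its conjugate times are $0$ and
$\frac12$, and they are simple.

Let $N$ be divisible by $4$ and start $N/4$ players in each state, so that (I1)
holds. Write $z^N=\frac1N\sum_iX^i_T$.

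\begin{theorem}\label{lower}
There is $c>0$ such that, for all large $N$ divisible by $4$, every
$\epsilon$-Nash equilibrium $\gamma$ of this game satisfies
\[
 \epsilon+\PP^\gamma\Big(|z^N|>\frac1{6\lambda}\Big)\ge c\,N^{-4/(4-\alpha)} .
\]
\end{theorem}

By Corollary \ref{orders} and the moment bound of Theorem \ref{main}, the profile
$\gamma^{N,R}$ makes the left side $O(N^{-4/(4-\alpha)})$. The two bounds
therefore match.

\begin{proof}
Expectations are taken under $\PP^\gamma$. Let $p$ be the probability in the
statement, and put
\[
 \Sigma=\E|z^N|^2,\qquad \cE=\epsilon+p+\Sigma/N .
\]

\emph{Step 1: the players nearly ignore their own influence.} Let $\hat g(t,h)$
solve $(\partial_t+\AF^\gamma)\hat g=0$ with $\hat g(1)=g(z^N)$. Put
$b=\operatorname{diag}(b_1,b_2)$. The maximum $H$ of
$\omega\,b\hat g\cdot u-\frac12\omega^2|u|^2$ over $U$ is attained at
$u^*=\Pi(b\hat g/\omega)$, and $0\le H\le C|\hat g|$. Let $\hat H$ solve
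$(\partial_t+\AF^\gamma)\hat H+H=0$ with $\hat H(1)=0$. Put
\[
 Z_i=|\nabla_i\hat g|_\pi+|\nabla_i\hat H|_\pi .
\]
The martingales $\hat g$ and $\hat H+\int_0^tH\,ds$ have second moments at most
$C\Sigma$. Since $q\ge\frac14$, their quadratic variations give
\begin{equation}\label{infl}
 \sum_i\E\int_0^1Z_i^2\,dt\le C\Sigma .
\end{equation}

Let $\tilde\gamma$ be the profile in which player $i$ switches to $u^*$, and let
$\tilde v$ be her continuation payoff under $\tilde\gamma$. Put
$f=\omega X^i\cdot\hat g+\hat H$. We have
$(\partial_t+\AF^{\tilde\gamma})(\omega X^i)=\omega bu^*$, and
$\AF^{\tilde\gamma}-\AF^\gamma$ involves only $\nabla_i$. Hence
\[
 (\partial_t+\AF^{\tilde\gamma})f+J(u^*)=O(Z_i),\qquad f(1)=V^T .
\]
Thus $e=\tilde v-f$ vanishes at time $1$ and satisfies
$|(\partial_t+\AF^\gamma)e|\le C(Z_i+|\nabla_ie|_\pi)$. By Lemma \ref{energy},
$\E\int_0^1|\nabla_ie|_\pi^2\,dt\le C\,\E\int_0^1Z_i^2\,dt$.

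When coordinate $l$ of player $i$ changes sign, $\tilde v$ changes by
$-2\omega X^i_l\hat g_l+O(Z_i+|\nabla_ie|_\pi)$. By the optimality of $u^*$,
\[
 \Theta(u^*,\nabla_i\tilde v)-\Theta(\gamma^i,\nabla_i\tilde v)
 \ge\tfrac12\omega^2|\gamma^i-u^*|^2-C|\gamma^i-u^*|\,(Z_i+|\nabla_ie|_\pi).
\]
By Lemma \ref{diff}, with the roles of the two profiles exchanged, the expected
time integral of the left side is $V_i(\tilde\gamma)-V_i(\gamma)\le\epsilon$.
Young's inequality and \eqref{infl} now give
\begin{equation}\label{near}
 \frac1N\sum_i\E\int_0^1|\gamma^i-u^*|^2dt\le C(\epsilon+\Sigma/N).
\end{equation}

\emph{Step 2: an equation for the mean.} If $|z^N|\le1/(6\lambda)$, then
$b(t)g(z^N)/\omega(t)\in U$ for all $t$. The distance to $U$ is convex, so Jensen's
inequality gives $\E|u^*-b\hat g/\omega|^2\le Cp$. Apply Dynkin's formula to
$\frac\omega N\sum_iX^i$, which starts at zero, and use \eqref{near}. This yields
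\begin{equation}\label{mean}
 z^N=\int_0^1b^2\hat g\,dt+W(1)+\varrho,\qquad \E|\varrho|^2\le C\cE .
\end{equation}
Here $W=(W_1,W_2)$ is a martingale starting at zero, with
$d\langle W_1\rangle\ge\omega^2N^{-1}dt$.

\emph{Step 3: the conjugate time $0$ limits the variance.} Take expectations in
the second coordinate of \eqref{mean}. Since $\E\hat g_2=\E z^N_2+\Sigma$, the
terms $\E z^N_2$ cancel, and
\begin{equation}\label{small}
 \Sigma\le C\sqrt\cE .
\end{equation}

\emph{Step 4: the conjugate time $\frac12$ forces variance.} Let
$Y=\hat g_1/\lambda$ be the martingale with terminal value $z^N_1$. Integration by
parts in the first coordinate of \eqref{mean} gives
\[
 \kappa(0)Y_0+\int_0^1\kappa\,dY=W_1(1)+\varrho_1 .
\]
Put $\delta=N^{-1/(4-\alpha)}$. Let $I=\{t:|2t-1|\le\delta^\alpha\}$ if $\alpha>0$,
and $I=[0,\frac12]$ if $\alpha=0$. Then $|\kappa|\le\delta$ on $I$, and
$|I|/N\ge\delta^4/2$. Multiply the identity by $W_I=\int_IdW_1$ and take
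expectations. By orthogonality of martingale increments,
\[
 \E W_I^2=\E\Big[W_I\Big(\int_I\kappa\,dY-\varrho_1\Big)\Big]
 \le(\E W_I^2)^{1/2}\big(\delta\sqrt\Sigma+C\sqrt\cE\big).
\]
Since $\E W_I^2\ge\omega(0)^2|I|/N$, we conclude that
\begin{equation}\label{large}
 \delta^4\le C(\delta^2\Sigma+\cE).
\end{equation}

Together, \eqref{small} and \eqref{large} give $\cE\ge c\delta^4$. By \eqref{small}
again, $\Sigma/N\le\frac12\cE+CN^{-2}$. Hence
$\epsilon+p\ge\frac c2\delta^4-CN^{-2}$. Since $\delta^4\ge N^{-4/3}$, the theorem
follows.
\end{proof}

\begin{remark}
This example is not a potential game, and its initial time is conjugate. We do not
know whether the bound of Theorem \ref{lower} can occur in a potential game, or
when $K(0)<\infty$. The two estimates of Theorem \ref{main}\,ii) remain jointly
optimal in those cases. To see this, take $\alpha=1$ and delete the second
coordinate. The result is a two-state potential game whose only conjugate time is
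$\frac12$. Steps 1, 2 and 4 are unchanged. Inserting
$\Sigma\le(\E|z^N|^4)^{1/2}$, $p\le C\,\E|z^N|^4$ and $1/N\le\delta^2$ into
\eqref{large} shows that every $\epsilon$-Nash equilibrium of this game satisfies
$\epsilon+\E|z^N|^4\ge cN^{-4/3}$.
\end{remark}

\end{document}
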